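\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exmpl}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{An Elementary Proof of the Optimal Tradeoff Between Adversarial and Outlier Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial influence function (AIF) of Lai and Bayraktar measures how fast an attacker who perturbs every observation can move an estimator. Their main theorem identifies the monotone location $M$-estimator with the smallest AIF under a bound on the influence of outliers. Its proof relies on optimality conditions for infinite-dimensional programs. We give a short, self-contained proof: we apply the Cauchy--Schwarz inequality once and then optimize the resulting bound over two real numbers. This also shows that the optimal estimator exists and is unique, and it requires no assumption on the density. The argument covers every outlier bound above the smallest possible one. At that single remaining value we show that the original statement can fail, and we prove a corrected version.
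\end{abstract}

\section{Introduction}
Classical robust statistics protects an estimator against a few arbitrarily bad observations, whose effect is measured by the influence function (IF)~\cite{Huber,Hampel}. Lai and Bayraktar~\cite{LB} studied a different threat, in which every observation is moved by a small amount chosen by an attacker. They measured its effect by the adversarial influence function (AIF) and computed it for $M$-estimators~\cite[Theorem~1]{LB}. The sample mean has the smallest AIF, but its IF is unbounded. Their tradeoff theorem~\cite[Theorem~2]{LB}, which we regard as the main result, describes the location estimator that minimizes AIF subject to $|\mathrm{IF}|\leq\xi$.

The proof in~\cite{LB} forms a Lagrangian with three scalar multipliers and a multiplier function, writes its Euler--Lagrange equation, and removes the multiplier function by a case analysis. The hard step is the existence of the multipliers, and for this it appeals to the theory of infinite-dimensional optimization. That step is not automatic. The nonnegative functions have empty interior in $L^2$, and the outlier constraints are discontinuous on $L^2$ even for Gaussian data. The multivariate sequel~\cite{BL} also uses the calculus of variations, and we know of no other proof.

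In this paper, we replace this machinery by one inequality, \eqref{eq:key} below, which bounds AIF from below in terms of two nonnegative numbers. The same inequality shows that a best choice of these numbers exists. The two partial derivatives at that choice give exactly the conditions in the theorem, and the equality case gives uniqueness. No multiplier rule, separation theorem, weak compactness or Euler--Lagrange equation is used. We also prove the AIF formula, so no result of~\cite{LB} is assumed.

We then settle the smallest feasible value of $\xi$, where the multipliers need not exist, and carry the argument over to scale estimators and to other attack norms. The main proof does not depend on these additions.

Our argument draws on several known ideas. Computing a first-order attack by H\"older's inequality is standard, see for example~\cite{Goodfellow,Bartl}, and we claim no novelty for it. Checking a truncated candidate by a pointwise inequality is familiar from Hampel's tradeoff between variance and IF~\cite{Hampel}. Cauchy--Schwarz bounds on sensitivity underlie the Wasserstein--Cram\'er--Rao inequality~\cite{LiZhao,GJS}, and~\cite{Jaffe} trades sensitivity against variance, where we trade it against IF. The closest work in method concerns minimum-norm problems for nonnegative functions under finitely many linear constraints. There, positive-part solutions and finite-dimensional dual problems are due to Micchelli, Smith, Swetits and Ward~\cite{MSSW} and to Borwein and Lewis~\cite{BorLew}, and degenerate cases are handled by facial reduction~\cite{Lewis}. Our two-variable problem is a dual problem of this kind. The contribution here is to use the scale invariance of AIF to remove one multiplier, after which a single inequality does the work of the general theory.

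Sections~\ref{sec:model} and~\ref{sec:back} give the model and the background. Section~\ref{sec:fixed} treats a fixed sample, and Section~\ref{sec:pop} treats the tradeoff. Section~\ref{sec:ext} covers other norms, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The main proof is in Appendix~\ref{app:main}.

\section{Model}\label{sec:model}
An estimator $T_N$ of a real parameter $\theta$ is computed from a sample $\mathbf{x}=(x_1,\dots,x_N)$, drawn from a distribution $F_\theta$ with density $f_\theta$. For $1\leq p\leq\infty$, let $q$ be the conjugate exponent and write
\[
\|\mathbf{v}\|_{p,N}=\Big(\frac1N\sum_{n=1}^N|v_n|^p\Big)^{1/p},\quad
\|\mathbf{v}\|_{\infty,N}=\max_n|v_n|.
\]
After seeing $\mathbf{x}$, the attacker adds a vector $\Delta\mathbf{x}$ of norm at most $\eta$. Following~\cite{LB}, $\AIF(T_N,\mathbf{x},p)$ is defined as
\[
\lim_{\eta\downarrow0}\ \frac1\eta\sup_{\|\Delta\mathbf{x}\|_{p,N}\leq\eta}
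|T_N(\mathbf{x}+\Delta\mathbf{x})-T_N(\mathbf{x})|.
\]

\section{Background}\label{sec:back}
\subsection{Influence Function (IF)}
For a statistical functional $T$, the quantity $\mathrm{IF}(x,T,F_\theta)$ is the right derivative of $T((1-\eta)F_\theta+\eta\delta_x)$ at $\eta=0$. The gross-error sensitivity is $\gamma^*=\sup_x|\mathrm{IF}(x,T,F_\theta)|$.

\subsection{$M$-Estimator}
An $M$-estimator is a root of
\begin{equation}\label{eq:M}
\sum_{n=1}^N\psi(x_n,T_N)=0,
\end{equation}
and we identify it with $\psi$. It is Fisher consistent if $\E_{F_\theta}[\psi(X,\theta)]=0$. Its influence function is then $-\psi(x,\theta)/\E_{F_\theta}[\partial_\theta\psi(X,\theta)]$, see~\cite[(2.3.5)]{Hampel}.

\section{The Fixed Sample Case}\label{sec:fixed}
We spell out the conditions that are implicit when~\eqref{eq:M} is differentiated in~\cite{LB}. The function $\psi$ is differentiable at the points $(x_n,T_N(\mathbf{x}))$, the chosen root $T_N$ is continuous at $\mathbf{x}$, and $D\neq0$, where
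\[
c_n=\partial_x\psi(x_n,T_N),\qquad D=\frac1N\sum_{n=1}^N\partial_\theta\psi(x_n,T_N).
\]

\begin{thm}[{\cite[Theorem~1]{LB}}]\label{thm:aif}
For $1\leq p\leq\infty$,
\[
\AIF(\psi,\mathbf{x},p)=\|\mathbf{c}\|_{q,N}/|D|.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:aif}.
\end{proof}

\section{Population Case}\label{sec:pop}
The design problems of~\cite{LB} concern the population AIF, which is the formula of Theorem~\ref{thm:aif} with expectations in place of sample averages. As in those problems, we take $p=2$. Below, $X$ has distribution function $F$ and an arbitrary density $f$. We write $\E[g]=\E[g(X)]$, $\|g\|^2=\E[g^2]$ and $u_+=\max\{u,0\}$, and we identify functions that agree almost everywhere.

\subsection{Location Estimator}
Here $\psi(x,\theta)=\psi(x-\theta)$ and $F=F_0$. Call $\psi$ \emph{admissible} if it is nondecreasing and locally absolutely continuous, with $\E[\psi]=0$ and $0<\E[\psi']<\infty$. This is the class over which~\cite[Appendix~B]{LB} optimizes. The problem is
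\begin{equation}\label{eq:opt}
\min\ \AIF=\frac{\|\psi'\|}{\E[\psi']}\quad\text{s.t.}\quad
\gamma^*=\frac{\sup|\psi|}{\E[\psi']}\leq\xi .
\end{equation}
Multiplying $\psi$ by a positive constant does not change the estimator, so we normalize $\E[\psi']=1$. For $g\geq0$, put
\begin{equation}\label{eq:A}
\begin{aligned}
A_1(g)&=\E\Big[\int_X^{\infty}g(t)\,\dd t\Big]=\int gF\,\dd x,\\
A_2(g)&=\E\Big[\int_{-\infty}^Xg(t)\,\dd t\Big]=\int g(1-F)\,\dd x,
\end{aligned}
\end{equation}
where the second equalities are Tonelli's theorem. Since $\E[\psi]=0$, we have $\psi(\infty)=A_1(\psi')$ and $\psi(-\infty)=-A_2(\psi')$. Hence $\gamma^*=\max_iA_i(\psi')$.

Setting $\psi'=0$ on $\{f=0\}$ leaves AIF unchanged and does not increase $A_1$ or $A_2$. We adopt this convention, as the formula in~\cite{LB} does. Without it, the statements below determine $\psi'$ on $\{f>0\}$.

Let $\xi_0$ be the infimum of $\gamma^*$ over admissible $\psi$. For $\xi<\xi_0$, problem~\eqref{eq:opt} is infeasible.

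\begin{thm}[{cf.\ \cite[Theorem~2]{LB}}]\label{thm:main}
Consider functions $\psi$ of the following form.
\begin{itemize}
\item On $\{f>0\}$,
\begin{equation}\label{eq:form}
\psi'(x)=\Big(\nu^*-\frac{\vartheta_2^*+(\vartheta_1^*-\vartheta_2^*)F(x)}{f(x)}\Big)_+,
\end{equation}
where $\nu^*\in\mathbb{R}$ and $\vartheta_1^*,\vartheta_2^*\geq0$ satisfy, for $i=1,2$,
\begin{equation}\label{eq:cond}
\begin{gathered}
\E[\psi']=1,\qquad A_i(\psi')\leq\xi,\\
\vartheta_i^*\,(A_i(\psi')-\xi)=0.
\end{gathered}
\end{equation}
\item $\psi(-\infty)=-A_2(\psi')$.
\end{itemize}
For any $\xi$, a function of this form is the unique solution of~\eqref{eq:opt}. For every $\xi>\xi_0$, such a function exists.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The statement in~\cite{LB} does not exclude $\xi=\xi_0$. Theorem~\ref{thm:main} gives its conclusion there too whenever the parameters exist, but Example~\ref{ex:trap} shows that they may not. The following version is always valid.

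\begin{prop}\label{prop:end}
If $\xi=\xi_0$ and~\eqref{eq:opt} is feasible, then it has a unique solution. This solution is as in Theorem~\ref{thm:main}, with the right side of~\eqref{eq:form} multiplied by the indicator of a set $S$. Either $S=\mathbb{R}$, or for some $t\in[0,1]$,
\[
S=\{x:\ tF(x)+(1-t)(1-F(x))=\xi f(x)\}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:end}.
\end{proof}

\subsection{Scale Estimator}
Now $\psi(x,\theta)=\psi(x/\theta)$ and $F=F_1$. Both denominators in~\eqref{eq:opt} become $|\E[X\psi'(X)]|$, and this is the quantity required to be finite and nonzero.

Suppose first that $\E[X^2]<\infty$ and that neither monotonicity nor an outlier bound is imposed. Cauchy--Schwarz gives $\AIF\geq\E[X^2]^{-1/2}$, with equality exactly when $\psi'(x)$ is proportional to $x$ on $\{f>0\}$. This is~\cite[Theorem~3]{LB}.

For the tradeoff, fix the sign $s$ of $\E[X\psi'(X)]$ and normalize $\E[sX\psi'(X)]=1$. The next result is~\cite[Theorem~4]{LB}, stated there for $s=1$, in the strictly feasible case.

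\begin{thm}\label{thm:scale}
Among nondecreasing Fisher consistent $\psi$ with this normalization, suppose that one has $\gamma^*<\xi$. Then every minimizer of $\AIF$ subject to $\gamma^*\leq\xi$ has the form in Theorem~\ref{thm:main}, with $\nu^*x$ in place of $\nu^*$ and $\E[sX\psi'(X)]$ in place of $\E[\psi']$. If $\E[X^2]<\infty$, there is exactly one minimizer.
\end{thm}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

\section{Extension: Other Attack Norms}\label{sec:ext}
For $1<p<\infty$, the AIF of a normalized location estimator is $\E[(\psi')^q]^{1/q}$. For $\xi>\xi_0$, the unique optimal estimator satisfies~\eqref{eq:cond} and
\[
\psi'(x)=\Big(\nu^*-\frac{\vartheta_2^*+(\vartheta_1^*-\vartheta_2^*)F(x)}{f(x)}\Big)_+^{p-1}.
\]
To see this, use H\"older's inequality in~\eqref{eq:key} and minimize $\E[h_\lambda^p]$ in Step~3 of Appendix~\ref{app:main}. The partial derivatives are $p\,\E[h_\lambda^{p-1}b_i]$. At the minimum, $g^*=h_\lambda^{p-1}/\E[h_\lambda^{p-1}]$ therefore lies in $K$ and satisfies $\lambda_i\E[g^*b_i]=0$. It makes every inequality in~\eqref{eq:key} an equality, and by the equality case of H\"older's inequality no other member of $K$ does.

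\section{Examples}\label{sec:ex}
\begin{exmpl}
Let $f(x)=e^{-x}$ for $x\geq0$. Then $A_2(\psi')=1$ always, while $A_1(\psi')$ is small if $\psi'$ is concentrated near $0$. Hence $\xi_0=1$. For $\xi>1$, \eqref{eq:cond} forces $\vartheta_2^*=0$. It also forces $\vartheta_1^*>0$, since otherwise $A_1(\psi')=\infty$. Thus $\psi'(x)=\vartheta_1^*(e^a-e^x)_+$ on $x\geq 0$ for some $a>0$, and $A_1(\psi')=\xi\,\E[\psi']$ reads
\[
(\xi+2-a)e^a=(\xi+1)a+\xi+2.
\]
This agrees with the equation found in~\cite{LB}.
\end{exmpl}

\begin{exmpl}\label{ex:trap}
Let $f(x)=\frac13\min\{1,(2-|x|)_+\}$. For $g=\psi'$,
\[
1=\int gf\,\dd x\leq\frac13\int g\,\dd x=\frac{A_1(g)+A_2(g)}3\leq\frac23\gamma^*.
\]
So $\gamma^*\geq3/2$, and equality forces $g=0$ outside $[-1,1]$. The function $g^*=\frac32\mathbf{1}_{[-1,1]}$ has $\E[g^*]=1$ and $A_1(g^*)=A_2(g^*)=3/2$, so $\xi_0=3/2$. By Cauchy--Schwarz, $g^*$ is the only function of least norm among those of mean one that vanish outside $[-1,1]$. The solution at $\xi=\xi_0$ is therefore a Huber estimator, whose derivative jumps at $\pm1$. It is not of the form~\eqref{eq:form}, since every such function is continuous on $(-2,2)$. Proposition~\ref{prop:end} holds with $t=1/2$ and $S=[-1,1]$.
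\end{exmpl}

\section{Conclusion}\label{sec:con}
We have derived the optimal tradeoff between AIF and IF by optimizing one Cauchy--Schwarz bound over two numbers. The proof constructs the parameters in the theorem of Lai and Bayraktar and shows that the optimal estimator is unique. The only outlier bound at which their location formula can fail is the smallest feasible one, and there it suffices to restrict the support of $\psi'$.

\appendices
\section{Proof of Theorem~\ref{thm:aif}}\label{app:aif}
Let $\tau=T_N(\mathbf{x}+\Delta\mathbf{x})-T_N(\mathbf{x})$, which tends to $0$ with $\eta$. Subtracting the two instances of~\eqref{eq:M} gives, uniformly over $\|\Delta\mathbf{x}\|_{p,N}\leq\eta$,
\[
0=\frac1N\sum_{n=1}^Nc_n\Delta x_n+D\tau+o(\eta+|\tau|).
\]
As $D\neq0$, it follows that $\tau=O(\eta)$, so the remainder is $o(\eta)$. By H\"older's inequality, the first term has absolute value at most $\eta\|\mathbf{c}\|_{q,N}$. For $p>1$, this is attained with $\Delta x_n$ proportional to $\mathrm{sign}(c_n)|c_n|^{q-1}$. For $p=1$, it is attained by moving only a point with the largest $|c_n|$. Hence $\sup|\tau|=\eta\|\mathbf{c}\|_{q,N}/|D|+o(\eta)$. \qed

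\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
All functions below are defined on $\{f>0\}$. Put
\[
b_1=\xi-\frac{F}{f},\qquad b_2=\xi-\frac{1-F}{f},\qquad b=(b_1,b_2).
\]
If $g\geq0$ and $\E[g]=1$, then $\E[gb_i]=\xi-A_i(g)$. So~\eqref{eq:opt} asks for the function $g=\psi'$ of least norm in
\[
K=\{g\geq0:\ \E[g]=1,\ \E[gb_1]\geq0,\ \E[gb_2]\geq0\}.
\]
By~\eqref{eq:A}, each $g\in K$ is integrable and comes from exactly one admissible $\psi$, the one with $\psi(-\infty)=-A_2(g)$. With $c=\nu^*-\xi(\vartheta_1^*+\vartheta_2^*)$, conditions~\eqref{eq:form} and~\eqref{eq:cond} on $g^*=\psi'$ read
\begin{equation}\label{eq:goal}
g^*=(c+\vartheta^*\!\cdot b)_+\in K,\qquad \vartheta_i^*\,\E[g^*b_i]=0 .
\end{equation}

\emph{Step 1: A lower bound.} For $\lambda\in[0,\infty)^2$, let $h_\lambda=(1+\lambda\cdot b)_+$. Every $g\in K$ satisfies
\begin{equation}\label{eq:key}
\|g\|\,\|h_\lambda\|\geq\E[gh_\lambda]\geq1+\sum_{i=1}^2\lambda_i\E[gb_i]\geq1 .
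\end{equation}

\emph{Step 2: A function satisfying~\eqref{eq:goal} attains the bound.} We have $\|g^*\|^2=\E[g^*(c+\vartheta^*\!\cdot b)]=c$. So $c>0$, and for $\lambda=\vartheta^*/c$ we get $g^*=ch_\lambda$ and $\|g^*\|\,\|h_\lambda\|=1$. By~\eqref{eq:key}, $g^*$ is optimal. Any optimal $g$ gives equality in Cauchy--Schwarz, so it is a multiple of $h_\lambda$, and $\E[g]=1$ forces $g=g^*$.

\emph{Step 3: The best bound yields~\eqref{eq:goal}.} Let $\xi>\xi_0$. Then some $g\in K$ has $\E[gb_i]>0$ for both $i$. We may take $g$ bounded, by passing to $\min\{g,M\}/\E[\min\{g,M\}]$ with $M$ large. For this $g$, \eqref{eq:key} shows that $\|h_\lambda\|\to\infty$ as $|\lambda|\to\infty$. Since $0\leq h_\lambda\leq1+\xi(\lambda_1+\lambda_2)$, the function $\|h_\lambda\|^2$ is continuous. It therefore has a minimizer $\lambda\in[0,\infty)^2$.

The integrand $h_\lambda^2$ is convex in $\lambda_i$ with derivative $2h_\lambda b_i$, so its difference quotients, each of which is bounded, converge monotonically from either side. By monotone convergence, the one-sided derivatives of $\|h_\lambda\|^2$ in $\lambda_i$ equal $2\E[h_\lambda b_i]\in[-\infty,\infty)$. At the minimizer the right derivative is nonnegative, and the left one is nonpositive if $\lambda_i>0$. Thus
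\[
\E[h_\lambda b_i]\geq0,\qquad\lambda_i\E[h_\lambda b_i]=0 .
\]
By~\eqref{eq:key}, $h_\lambda\neq0$. So~\eqref{eq:goal} holds with $c=1/\E[h_\lambda]$, $\vartheta^*=c\lambda$ and $g^*=ch_\lambda$. \qed

\section{Proof of Proposition~\ref{prop:end}}\label{app:end}
Given that $K\neq\emptyset$, Appendix~\ref{app:main} used $\xi>\xi_0$ only to show that $\|h_\lambda\|$ attains its minimum. Consider the directions $d=(t,1-t)$ with $t\in[0,1]$.

Suppose first that $\|(d\cdot b)_+\|>0$ for every $d$. If $r_n\to\infty$ and $d^{(n)}\to d$, Fatou's lemma gives $\liminf\|h_{r_nd^{(n)}}\|/r_n\geq\|(d\cdot b)_+\|>0$. The set of directions is compact, so $\|h_\lambda\|\to\infty$ as $|\lambda|\to\infty$, and we can take $S=\mathbb{R}$.

Otherwise, $d\cdot b\leq0$ almost surely for some $d$. Every $g\in K$ has $\E[g\,d\cdot b]\geq0$, so it vanishes outside $S=\{d\cdot b=0\}$. Appendix~\ref{app:main} then applies with $\mathbf{1}_Sh_\lambda$ in place of $h_\lambda$, provided that $\|\mathbf{1}_Sh_\lambda\|$ attains its minimum.

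This continuous function of $\lambda$ is constant in the direction $d$, so it suffices to find a minimum on each half-axis $\{re_i:r\geq0\}$. If $d=e_i$, the function is constant there. If $d\neq e_i$, then on $S$ the equality $b_i=0$ forces $b_1=b_2$, that is, $F(X)=1/2$. This event has probability zero because $F(X)$ is uniform. Since $\E[gb_i]\geq0$ for $g\in K$, we conclude that $\|\mathbf{1}_S(b_i)_+\|>0$. Hence $\|\mathbf{1}_Sh_{re_i}\|\geq r\|\mathbf{1}_S(b_i)_+\|\to\infty$, and the minimum is attained. \qed

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}
Let $w(x)=sx$. In Appendix~\ref{app:main}, replace $\xi$ by $\xi w$ in the definition of $b$, normalize by $\E[wg]=1$, and take $h_\lambda=(w+\lambda\cdot b)_+$ and $g^*=(cw+\vartheta^*\!\cdot b)_+$. Inequality~\eqref{eq:key} is unchanged, and $0\leq h_\lambda\leq(1+\xi\lambda_1+\xi\lambda_2)w_+$. If $\E[X^2]<\infty$, this square-integrable bound replaces boundedness in Steps~2 and~3, which prove the theorem with $c=1/\E[wh_\lambda]$.

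In general, let $g^*$ be a minimizer. By truncation, choose a bounded $g_0\in K$ with bounded support and with $\E[g_0b_i]>0$ for both $i$. For large $n$, apply the preceding argument to the bounded weight $w\mathbf{1}_{[-n,n]}$. It gives a point $\lambda^{(n)}$, the function $k_n=\mathbf{1}_{[-n,n]}h_{\lambda^{(n)}}$, and a multiple $g_n\in K$ of $k_n$ with $\|g_n\|\,\|k_n\|=1$. As $g^*$ is optimal, $\|k_n\|\leq1/\|g^*\|$.

Inequality~\eqref{eq:key} for $g_0$ and $k_n$ now shows that $\lambda^{(n)}$ is bounded. At a limit point $\lambda$, Fatou's lemma gives $\|g^*\|\,\|h_\lambda\|\leq1$. So equality holds throughout~\eqref{eq:key} for $g^*$. This means that $g^*$ is a positive multiple of $h_\lambda$ and $\lambda_i\E[g^*b_i]=0$, as required. \qed

\begin{thebibliography}{99}

\bibitem{Huber}
P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~73--101, 1964.

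\bibitem{Hampel}
F.~R. Hampel, E.~M. Ronchetti, P.~J. Rousseeuw, and W.~A. Stahel, \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.

\bibitem{LB}
L.~Lai and E.~Bayraktar, ``On the adversarial robustness of robust estimators,'' \emph{IEEE Trans. Inf. Theory}, 2020. arXiv:1806.03801.

\bibitem{BL}
E.~Bayraktar and L.~Lai, ``On the adversarial robustness of multivariate robust estimation,'' arXiv:1903.11220, 2019.

\bibitem{Goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy, ``Explaining and harnessing adversarial examples,'' in \emph{Proc. International Conference on Learning Representations}, 2015.

\bibitem{Bartl}
D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj, and J.~Wiesel, ``Sensitivity analysis of Wasserstein distributionally robust optimization problems,'' arXiv:2006.12022, 2020.

\bibitem{LiZhao}
W.~Li and J.~Zhao, ``Wasserstein information matrix,'' \emph{Information Geometry}, 2023.

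\bibitem{GJS}
N.~Garc\'ia Trillos, A.~Q. Jaffe, and B.~Sen, ``Wasserstein-Cram\'er-Rao theory of unbiased estimation,'' arXiv:2511.07414, 2025.

\bibitem{Jaffe}
A.~Q. Jaffe, C.~Yang, N.~Garc\'ia Trillos, and B.~Sen, ``Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry,'' arXiv:2610.35858, 2026.

\bibitem{MSSW}
C.~A. Micchelli, P.~W. Smith, J.~Swetits, and J.~D. Ward, ``Constrained $L_p$ approximation,'' \emph{Constr. Approx.}, vol.~1, pp.~93--102, 1985.

\bibitem{BorLew}
J.~M. Borwein and A.~S. Lewis, ``Partially finite convex programming, Parts I and II,'' \emph{Math. Program.}, vol.~57, pp.~15--48 and 49--83, 1992.

\bibitem{Lewis}
A.~S. Lewis, ``Facial reduction in partially finite convex programming,'' \emph{Math. Program.}, vol.~65, pp.~123--138, 1994.

\end{thebibliography}
\end{document}
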